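# Frequency Thresholds for Frequent-voting Independence Screening: the Constants 1/2 and 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frequent-voting screening keeps a predictor when a level-$\alpha$ distance covariance test rejects on more than a fraction $\theta$ of the sub-samples. Its existing guarantee against false selection allows any $\theta>\alpha$. We show that this range is too wide when the number of predictors grows, and we determine its limits at small test levels. We consider limiting critical values, sub-samples of size $m\to\infty$ with $m=o(n)$, and a fixed response with finite variance. For Euclidean predictors of arbitrary dimension, under a non-degeneracy condition on the response, the critical frequency is exactly $1/2$ for every $\alpha$ below a constant that depends on the response. Over all responses and all metrics of negative type, it is at least $1-1/e$ for every $\alpha$ and tends to $1-1/e$ as $\alpha\to0$. Under the same non-degeneracy condition, the bootstrap keeps these guarantees when $m\ll n^{2/3}$, whereas no $\theta<1$ works when $m\gg n^{2/3}$.

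*Key words and phrases:* Bootstrap; Distance covariance; Feige's inequality; Sub-sampling; Variable screening

## 1. Introduction

Screening studies often place binary markers, clinical scores and high-dimensional imaging summaries in one candidate pool. Estimated dependence measures are hard to compare across such variables. Moon and Chen (2023) proposed to compare votes instead. Each predictor is tested for independence on many sub-samples, and is kept when its rejection frequency exceeds $\theta$. Their Theorem 2 states that, for any $\theta>\alpha$, no inactive predictor is kept with probability tending to one, even among exponentially many candidates.

The proof uses the fact that the expected vote of an inactive predictor tends to $\alpha$. This holds for each fixed predictor, but a union bound over a growing pool needs it to hold uniformly. We therefore ask how large $\theta$ must be when the pool may contain variables of any type and dimension.

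Several lines of work bear on this question. The bounds of Meinshausen and Bühlmann (2010), Shah and Samworth (2013) and Beinrucker et al. (2016) take the sub-sample selection probability as an input, whereas here it is the unknown. Székely and Bakirov (2003) found extremal tails of Gaussian quadratic forms, which cover the limit laws of distance covariance but not its laws at a given sample size. Székely and Rizzo (2013) identified its bias in high dimension, and Zhu et al. (2020) and Gao et al. (2021) proved limit theorems for the bias-corrected statistic under distributional conditions. Haberman (1988) warned that chi-squared approximations fail for sparse tables, and one of our examples is of that kind. Andrews and Guggenberger (2010) discuss the gap between pointwise and uniform validity in general. We know of no earlier determination of the worst-case size of the distance covariance test.

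We find two constants, under the conditions given in Section 2. At small levels, *different dimensions* require $\theta$ to be at least $1/2$, and *different types* require it to be at least $1-1/e\approx0.632$. Neither constant can be improved. The second lower bound already holds for a fixed sequence of Bernoulli predictors and a categorical response, so the theorem of Moon and Chen does not hold as stated. Above the thresholds, at small enough levels, its conclusion holds with no condition on the inactive predictors beyond a finite mean distance.

The upper bound $1/2$ comes from an inequality specific to Euclidean geometry. The upper bound $1-1/e$ uses the sharp form of Feige's (2006) inequality. This was proved for unit slack by Fu et al. (2026) and Nie and Wei (2026). We need a smaller slack, which follows from the proof of Samuels' (1966) conjecture by Ling (2026); see also Han and Nie (2026).

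Section 2 states the results, including those for the bootstrap. Section 3 gives numerical values at $\alpha=0.05$, and Section 4 discusses what remains open. Proofs are in the appendix.

## 2. Frequency thresholds

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$. Each $X_k$ is a non-constant variable in a separable metric space of negative type (Lyons, 2013), with finite mean distance. Examples are the $\ell_1$ and $\ell_2$ distances. We call $X_k$ *Euclidean* if it lies in some $\mathbb R^d$ with the $\ell_2$ distance. It is *inactive* if it is independent of $Y$. The other indices form the set $\mathcal A$, of size $p^*$.

Let $\hat\rho_{k;m}$ be the usual squared sample distance covariance of Székely et al. (2007), computed from $m$ observations. The limiting null law of $m\hat\rho_{k;m}$ is a mixture of $\chi^2$ laws. Write $\mu_k$, $\sigma_k$ and $\tau_{k,\alpha}$ for its mean, standard deviation and upper $\alpha$-quantile, and put
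$$z_k=(\tau_{k,\alpha}-\mu_k)/\sigma_k .$$
The score $V_k$ is the fraction of all sub-samples of size $m$ on which $m\hat\rho_{k;m}>\tau_{k,\alpha}$. The selected set is $\hat{\mathcal A}_n=\{k:V_k>\theta\}$. Throughout this section, $m\to\infty$ and $m/n\to0$.

We call $\theta$ *safe* for a class of predictors if there is $c>0$ such that, for all large $n$,
$$P(\hat{\mathcal A}_n\not\subset\mathcal A)\le(p-p^*)\exp(-cn/m).\tag{2.1}$$
The bound must hold simultaneously for all $p$ and all joint laws with the given response and with predictors in the class. For $m\asymp n^\gamma$, it gives $P(\hat{\mathcal A}_n\subset\mathcal A)\to1$ whenever $\log(p-p^*)=o(n^{1-\gamma})$.

We use two assumptions on the response.

(B1) $Y$ is a non-constant Euclidean vector with $E|Y|^2<\infty$, and its law does not change with $n$.

(B2) The function $y\mapsto E|y-Y|$ is not almost surely constant under the law of $Y$.

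Every non-constant scalar response satisfies (B2), except one that takes two values with equal probabilities.

**Theorem 1.** *(Different dimensions) Assume (B1)–(B2).*

*(i) There is $\alpha_0>0$, depending only on the law of $Y$, such that for $\alpha\le\alpha_0$ every $\theta>1/2$ is safe for the class of all Euclidean predictors.*

*(ii) Let $\alpha\in(0,1)$ and $\theta<1/2$. For $k\le p=n$, let $X_k$ be independent of $Y$ and uniform on the unit sphere of $\mathbb R^k$. Then $|\hat{\mathcal A}_n|/p\to1$ in probability.*

**Theorem 2.** *(Different types) Assume (B1).*

*(i) For $z>0$, every*
$$\theta>1-\frac1e+\frac1{1+z^2}$$
*is safe for the class of all predictors with $z_k\ge z$. This class contains every predictor once $\log(1/\alpha)\ge42(1+z^2)$.*

*(ii) Let $\alpha\in(0,1)$ and $\theta<1-1/e$. For $2\le k\le n$, let $X_k$ be independent of $Y$, equal to $0$ with probability $1-1/k$, and otherwise uniform on the coordinate vectors of $\mathbb R^d$, with the $\ell_1$ distance. In each case below, there is $c>0$ such that $P(|\hat{\mathcal A}_n|\ge cm)\to1$:*

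- *(a) $d=1$, and $Y$ is uniform on the coordinate vectors of $\mathbb R^q$, with $q$ large enough;*
- *(b) $d$ is large enough, and $Y$ is binary with $P(Y=1)$ close enough to $1/2$.*

*The required values of $q$, $d$ and $P(Y=1)$ depend only on $\alpha$ and $\theta$.*

Thus every $\theta>1-1/e$ is safe for all responses and predictors at a suitable level, and no $\theta<1-1/e$ is safe for all of them at any level. The constant 42 is crude, and the condition on $z_k$ can be checked directly. For example, $\theta=0.8$ is safe if every $z_k\ge2.3$, and $\theta=0.7$ is safe if every $z_k\ge4$.

**Remark 1.** In case (a), the predictors are scalar and their laws do not depend on $n$. All variables are bounded, which is the setting in which Moon and Chen take their concentration assumption to hold. Adding $Y$ itself as an active predictor gives a counterexample to their Theorem 2 for $\alpha<\theta<1-1/e$. Case (b) shows that Theorem 1(i) fails for the $\ell_1$ distance.

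**Remark 2.** Moon and Chen implement the method with permutation critical values computed from the whole sample. This does not remove the examples. Theorem 1(ii) and Theorem 3(ii) below hold unchanged. In Theorem 2(ii), the constants can be chosen so that, for large $n$, at least $cm$ inactive predictors are each selected with probability above $0.99$.

### 2.1 Resampling with replacement

Moon and Chen observed spurious selections under the bootstrap, and regarded a bootstrap with small $m$ as essentially equivalent to sub-sampling. Bootstrap failure for degenerate statistics is classical (Arcones and Giné, 1992), as is the remedy of resampling fewer observations (Bickel et al., 1997). The two schemes rarely differ when $m^2/n\to0$, because ties are then rare. For voting, the actual boundary lies further out.

**Theorem 3.** *Assume (B1)–(B2), and compute $V_k$ from all resamples of size $m$ drawn with replacement.*

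*(i) If $m=o(n^{2/3})$, Theorems 1(i) and 2(i) remain true.*

*(ii) If $m/n^{2/3}\to\infty$, then for every $\alpha\in(0,1)$ and every $\theta<1$, the predictors of Theorem 1(ii) give $|\hat{\mathcal A}_n|/p\to1$ in probability.*

## 3. Numerical illustration

Let $Y$ be uniform on the $q$ coordinate vectors of $\mathbb R^q$, and let $X$ be an independent Bernoulli variable with mean $\lambda/m$. Call an observation with $X=1$ a carrier. After scaling, the limiting null law is $\chi^2_{q-1}/(q-1)$. A sub-sample with $N\le q-1$ carriers has a scaled statistic of at least $N(q-N)/\{\lambda(q-1)\}-o_P(1)$. Hence any number of carriers between $1$ and $q-1$ produces a vote, provided that
$$\lambda<\lambda_q:=(q-1)/\chi^2_{q-1,\alpha}.$$

The expected vote is therefore asymptotically at least $P(1\le N\le q-1)$, with $N\sim\mathrm{Poisson}(\lambda)$. If instead $m=0.8n$, one carrier in the whole sample gives a score of about $0.8$. The selection probability at any $\theta<0.8$ then obeys the same bound with $\lambda/0.8$ in place of $\lambda$.

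**Table 1:** Limiting lower bounds for an inactive binary predictor, with $\alpha=0.05$, limiting critical values, and $\lambda$ just below $\lambda_q$.

| $q$ | 5 | 11 | 21 | 51 | 101 |
|---|---|---|---|---|---|
| $\lambda_q$ | 0.422 | 0.546 | 0.637 | 0.741 | 0.804 |
| Expected vote | 0.34 | 0.42 | 0.47 | 0.52 | 0.55 |
| Selection probability, $m=0.8n$, $\theta=0.67$ | 0.40 | 0.49 | 0.54 | 0.60 | 0.63 |

The last row uses the tuning for which Moon and Chen give a type I error bound of $0.05$. That bound is not uniform, even over binary predictors.

## 4. Discussion

The failures come from the diagonal terms of the statistic. The limit law replaces these terms by their mean, although their fluctuation can dominate everything else. For Euclidean predictors and a fixed response, the part of this fluctuation that a large standardized critical value cannot absorb is Gaussian, which gives $1/2$. In general it can be Poisson, which gives $1-1/e$.

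Our positive results concern the limiting critical values, and we have not proved them for whole-sample permutation values. A separate permutation test on every sub-sample has level at most $\alpha$. By Lemma 1 it makes every $\theta>\alpha$ safe, at a higher computational cost.

Two questions remain open. We give no numerical value for $\alpha_0$ in Theorem 1. We also do not know whether the critical frequency in Theorem 2 equals $1-1/e$ at a fixed level such as $0.05$; we prove that it is at least this value and converges to it as $\alpha\to0$.

## Appendix A: Proofs

### Notation and lemmas

Fix an inactive predictor $X$ with metric $\delta$, and let $X'$ be an independent copy. From now on, $i$ and $j$ index observations. Put $g(x)=E\delta(x,X)$, $\bar g=Eg(X)$ and
$$K(x,x')=\{g(x)+g(x')-\bar g-\delta(x,x')\}/\bar g .$$
By negative type, $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for a Hilbert-valued map $\phi$ with $E\phi(X)=0$ (Lyons, 2013). Let $u=|\phi(X)|^2$ and $s_X^2=EK(X,X')^2$. Then $Eu=1$ and $0<s_X\le1$.

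Define $\psi$, $v$ and $s_Y$ from $Y$ in the same way. Assumption (B1) gives $Ev^2<\infty$, and (B2) says that $\mathrm{Var}(v)>0$.

Divide the statistic and its critical value by the product of the two mean distances. The limit law becomes $\sum_l\lambda_lZ_l^2$, with $\lambda_l\ge0$, independent standard normal $Z_l$, mean $1$ and standard deviation $\sigma=\sqrt2s_Xs_Y$. Put $\beta=m\sigma$ and $b_i=\psi_i-\bar\psi$. A sub-sample casts a vote when $S_m>m+z_k\beta$, where
$$S_m=D+R,\qquad D=\sum_iu_i|b_i|^2,\qquad R=\sum_{i\ne j}K_{ij}\langle b_i,b_j\rangle .$$

For vectors $a_i$ independent of the predictor sample, the sum $\sum_{i\ne j}K_{ij}\langle a_i,a_j\rangle$ has conditional mean zero and conditional variance
$$2s_X^2\sum_{i\ne j}\langle a_i,a_j\rangle^2.\tag{A.1}$$
Double centering does not increase the Frobenius norm, so $E\sum_{i,j}\langle b_i,b_j\rangle^2\le m^2s_Y^2+mEv^2$. Therefore
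$$ER=0,\qquad ER^2\le\beta^2\{1+O(1/m)\}.\tag{A.2}$$

Constants $C$ may depend on the law of $Y$, but never on the predictor. To prove uniform bounds, we let the predictor vary with $m$ and pass to subsequences.

**Lemma 1.** *Under sub-sampling or the bootstrap, $P\{\pm(V_k-EV_k)\ge t\}\le\exp(-2\lfloor n/m\rfloor t^2)$ for $t>0$.*

*Proof.* A U-statistic $U$ of order at most $m$ with kernel in $[0,1]$ satisfies $Ee^{s(U-EU)}\le\exp\{s^2/(8\lfloor n/m\rfloor)\}$ (Hoeffding, 1963). The sub-sampling score is such a statistic. Grouping bootstrap index vectors by their pattern of equalities writes the bootstrap score as a convex combination of such statistics. Jensen's and Markov's inequalities finish the proof. □

Consequently, $\theta$ is safe if it exceeds $\limsup_n\sup EV_k$, where the supremum is over the inactive predictors in the class. Predictors whose expected votes exceed $\theta$ by a fixed amount are each selected with probability tending to one, uniformly.

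**Lemma 2.** *We always have $z_k\le\alpha^{-1/2}$. If $z>0$ and $\log(1/\alpha)\ge42(1+z^2)$, then $z_k\ge z$.*

*Proof.* The first claim is Chebyshev's inequality. For the second, write the standardized limit as $W=\sum_l\nu_l(Z_l^2-1)$, with $\nu_l\ge0$ and $\sum_l\nu_l^2=1/2$. Change the variance of $Z_l$ to $1+2z\nu_l$. The new law has relative entropy at most $z^2/2$ with respect to the old one.

Under the new law, $W-z$ is a centered Gaussian quadratic form, so its kurtosis is at most $15$. A centered variable with kurtosis $\kappa$ is positive with probability at least $1/(4\kappa)$. The data processing inequality now gives
$$-\tfrac1{60}\log P(W>z)\le z^2/2+\log2,$$
and hence $P(W>z)\ge\alpha$. □

**Lemma 3.** *If $\xi_1,\dots,\xi_N$ are independent and nonnegative, with means at most one, then*
$$P\Big(\sum_i\xi_i\ge\sum_iE\xi_i+0.6\Big)\le1-1/e.$$

*Proof.* By adding constants, we may take all means equal to one. The equal-means case of Samuels' inequality (Ling, 2026, Theorem 1.1) states that, for $t>0$,
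$$P\Big(\sum_i\xi_i<N+t\Big)\ge\min_{1\le j\le N}\{1-1/(j+t)\}^j.$$
At $t=0.6$, the term with $j=1$ equals $3/8>1/e$. For $j\ge2$,
$$\log\{1+1/(j-0.4)\}\le\{(j-0.4)(j+0.6)\}^{-1/2}\le1/j,$$
so the other terms are also at least $1/e$. □

**Lemma 4.** *Let $X$ be Euclidean, let $M\ge2$, and put $c_M=E(u\mid u\le M)\le1$. Then*
$$E\{(u-c_M)^2;\,u\le M\}\le4Ms_X,\qquad P(u>M)\le64s_X/M.$$

*Proof.* Put $f=(u-c_M)I(u\le M)$ and $F=Ef^2$. Then $Ef=0$ and $E(fu)=F$. The set $\{u\le M\}$ is bounded, so
$$E(ff'|X-X'|^2)=-2|E(fX)|^2\le0 .$$
Substitute $|X-X'|/\bar g=(u+u')/2-K$ and expand. This gives
$$F^2/2-2E(fu\,f'K)+E(ff'K^2)\le0 .$$
The last term is nonnegative because $K^2$ is a positive semidefinite kernel. By the Cauchy–Schwarz inequality, $E(fu\,f'K)\le Ms_XF$. Hence $F\le4Ms_X$.

For $J\ge2$, apply this bound with $M=2J$. On $\{J<u\le2J\}$ we have $u-c_{2J}\ge J/2$, so this event has probability at most $32s_X/J$. Sum over $J=M,2M,4M,\dots$. □

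### Proof of Theorem 1

*Part (i).* We show that there is $z_0$, depending only on $Y$, such that for every sequence of Euclidean predictors and every $\eta_m=o(\sqrt m)$,
$$\limsup_mP(S_m>m+z\beta-\eta_m)\le1/2\qquad(z\ge z_0).\tag{A.3}$$
Lemma 2 then supplies $\alpha_0$ for which every $z_k\ge z_0+1$, and Lemma 1 gives the claim.

For $M\ge2$, put $f_i=(u_i-c_M)I(u_i\le M)$ and
$$\Theta=\sum_if_i|b_i|^2+R .$$
We have $c_M\le1$ and $\sum_i|b_i|^2\le\sum_iv_i$. Thus $S_m\le\sum_iv_i+\Theta$ whenever all $u_i\le M$. Since $ms_X\le C\beta$, Lemma 4 and (A.2) give
$$P(S_m>m+z\beta-\eta_m)\le\frac{C\beta}M+P\Big\{\sum_i(v_i-1)+\Theta>z\beta-\eta_m\Big\},\tag{A.4}$$
$$E\Theta=0,\qquad E\Theta^2\le C(M\beta+\beta^2).$$
Let $\omega=\{m\mathrm{Var}(v)\}^{1/2}$, and pass to a subsequence on which $\beta/\omega\to r\in[0,\infty]$. Take $z\ge1$, and let $\Phi$ be the standard normal distribution function.

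Suppose first that $r>1/z$. Take $M=z\beta$, and split $z\beta$ equally between the two random terms in (A.4). The central limit theorem and Chebyshev's inequality bound the limit superior by $\Phi(-1/2)+C/z$. This is below $1/2$ for large $z$.

Suppose next that $r\le1/z$, and take $M=\omega$. We first replace $\Theta$ by a variable independent of the responses. Draw an independent response sample $Y_1',\dots,Y_m'$. Choose a permutation $\pi$ minimizing $\sum_ie_i^2$, where $e_i=|Y_i-Y'_{\pi(i)}|$. Empirical measures converge in quadratic Wasserstein distance under (B1), so $E\sum_ie_i^2=o(m)$.

Let $\Theta'$ be $\Theta$ with each $Y_i$ replaced by $Y'_{\pi(i)}$. The predictor observations are exchangeable, so the conditional law of $\Theta'$ given both response samples depends only on the second sample. Hence $\Theta'$ has the law of $\Theta$ and is independent of $(Y_i)$.

The matrix $(\langle b_i,b_j\rangle)$ is a fixed multiple of the doubly centered distance matrix of the responses. The replacement therefore changes its $(i,j)$ entry by at most $C(e_i+e_j+\bar e)$. Lemma 4 and (A.1) give
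$$E(\Theta-\Theta')^2=o(M\beta+\beta^2)=o(\omega^2).$$

By the central limit theorem, the last probability in (A.4) is now at most $E\Phi(\Theta/\omega-zr)+o(1)$. Expand $\Phi$ to second order around $-zr$, using $E\Theta=0$ and $|\Phi''|\le1$. Since $\Phi(-x)\le1/2-x/3$ on $[0,1]$, the limit superior of (A.4) is at most
$$\Phi(-zr)+C(r+r^2)\le\tfrac12-\tfrac{zr}3+2Cr .$$
This is at most $1/2$ for $z\ge6C$, which proves (A.3).

*Part (ii).* On the sphere, $u\equiv1$ and $\bar g\ge1$. Also,
$$\big||x-x'|-\sqrt2\big|\le\sqrt2|\langle x,x'\rangle|,$$
so $s_X^2\le2/k$. Uniformly over $k\ge\sqrt{mn}$, we therefore have $\beta=o(\sqrt m)$. By (A.2),
$$S_m=\sum_iv_i-m|\bar\psi|^2+R=m+\sum_i(v_i-1)+o_P(\sqrt m).$$
By Lemma 2, the threshold is at most $m+o(\sqrt m)$. Thus $EV_k\ge1/2-o(1)$. These indices form a fraction $1-o(1)$ of all predictors, and Lemma 1 completes the proof. □

### Proof of Theorem 2

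*Part (i).* Let $\eta_m=o(\sqrt m)$ if (B2) holds, and let $\eta_m=0$ otherwise. We prove that, for every sequence of predictors,
$$\limsup_mP(S_m>m+z\beta-\eta_m)\le1-\frac1e+\frac1{1+z^2}.\tag{A.5}$$
Lemmas 1 and 2 then give the result. By (A.2) and Cantelli's inequality, $P(R>z\beta)\le1/(1+z^2)+o(1)$. It remains to show that
$$\limsup_mP(D>m-\eta_m)\le1-1/e.\tag{A.6}$$

*Step 1: removing the centering.* Put $x_i=u_i-1$. Following Klass (1980), define the scale $a$ by
$$mE\min(x_1^2/a^2,\,|x_1|/a)=1,$$
with $a=0$ if $u\equiv1$. Splitting each $x_i$ at $|x_i|=a$ gives
$$E\Big(\sum_ix_i^2\Big)^{1/2}\le2a,\qquad E\Big|\sum_ix_i\Big|\le3a.$$
Conditioning on the $x_i$ also gives $E|\sum_ix_i\psi_i|\le2a$. With $Q=m|\bar\psi|^2$, we have $EQ=1$ and
$$\begin{aligned}D&=\sum_iu_iv_i-Q-2\Big\langle\sum_ix_i\psi_i,\bar\psi\Big\rangle+|\bar\psi|^2\sum_ix_i\\&=\sum_iu_iv_i-Q+O_P(a/\sqrt m).\end{aligned}\tag{A.7}$$

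*Step 2: a bound below the mean.* We claim that, for $0<\epsilon\le1/2$,
$$P\Big(\sum_iu_iv_i\ge m-\epsilon a+1\Big)\le1-1/e+\epsilon.\tag{A.8}$$
For $a=0$, this follows from Lemma 3. Otherwise, let $h$ be $(u-1)/a$ clipped to $[-1,1]$. Reweight the law of $u$ by the density $1-\epsilon(h-Eh)$.

Since $Eh^2\le1/m$, the total variation distance between the two $m$-fold product laws is at most $\frac12(e^{\epsilon^2}-1)^{1/2}\le\epsilon$. Since $E\{(u-1)h\}=a/m$, the new mean of $uv$ is $1-\epsilon a/m$. Lemma 3 under the new law proves (A.8).

By symmetry, (A.8) also holds with $a$ replaced by the scale $a_Y$ of $v$. Under (B2), $a_Y\ge c\sqrt m$ for some $c>0$ and all large $m$.

*Step 3: diverging scale.* Suppose that $a^*=\max(a,a_Y)\to\infty$. Then $\eta_m$, the constant $1$ and the remainder in (A.7) are all $o_P(a^*)$. Since $Q\ge0$, (A.8) bounds the limit superior in (A.6) by $1-1/e+\epsilon$. Let $\epsilon\downarrow0$.

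*Step 4: bounded scale.* Along subsequences, the only other case is that $v\equiv1$ and $a$ is bounded. Then $\eta_m=0$ and
$$D=\sum_iu_i-Q+o_P(1).$$
The variable $Q$ is independent of the $u_i$. By the Hilbert-space central limit theorem, it converges in law to a convex combination of independent $\chi_1^2$ variables. Concavity gives
$$\lim_mE\min(Q,3/2)\ge E\min(Z_1^2,3/2)>0.64.$$
Thus $u_0=(3/2-Q)_+$ has mean at most $0.86$ for large $m$. If $\sum_iu_i-Q>m-0.04$, then
$$u_0+\sum_iu_i>m+1.46\ge m+Eu_0+0.6.$$
Lemma 3, applied to $u_0,u_1,\dots,u_m$, proves (A.6).

*Part (ii).* On the support of $X=X_k$, the $\ell_1$ distance equals the squared $\ell_2$ distance. We may therefore take
$$\phi(X)=(X-EX)/\{\mathrm{tr}\,\mathrm{Cov}(X)\}^{1/2}.$$
The covariance matrix has largest eigenvalue at most $1/(kd)$ and trace between $1/(2k)$ and $1/k$. Hence $s_X^2\le2/d$. Moreover, $u\ge k(1-1/k)^2$ whenever $X\ne0$.

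Let $v_0$ be the smallest value of $v$. In case (a), $v_0=1$ and $s_Y^2=1/(q-1)$. In case (b), $v_0$ is the smaller of the two odds of $Y$, and is close to $1$. In both cases, $\sigma$ can be made arbitrarily small, uniformly in $k$.

Choose $0<t_1<t_2<1$ with $1-e^{-t_1}>\theta$. Arrange that $v_0/t_2>1+3\epsilon$ for some $\epsilon>0$. Then make $\sigma$ so small that
$$\sigma/\sqrt\alpha<\epsilon,\qquad\sigma^2/\epsilon^2<(1-e^{-t_1}-\theta)/2 .$$

Consider the indices $k$ with $t_1\le m/k\le t_2$, whose number is of order $m$. With probability at least $1-e^{-t_1}$, the sub-sample contains a nonzero observation. Since $\bar\psi=o_P(1)$, that observation alone gives $D/m\ge v_0/t_2-o_P(1)$. By (A.2),
$$P\{S_m>m(1+\epsilon)\}\ge1-e^{-t_1}-\sigma^2/\epsilon^2-o(1).$$
For large $m$, the right side exceeds $\theta$ by a fixed amount. By Lemma 2, the threshold is at most $m(1+\epsilon)$. Lemma 1 completes the proof. □

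### Proof of Theorem 3

Condition on the multiplicities $w_1,\dots,w_{m'}\ge1$ of the distinct observations in a resample. These observations are independent and identically distributed. Put
$$\Gamma=\sum_iw_i(w_i-1),\qquad\bar\psi_w=\frac1m\sum_iw_i\psi_i,\qquad a_i=w_i(\psi_i-\bar\psi_w).$$
The resampled statistic is $S^*=\sum_{i,j}K_{ij}\langle a_i,a_j\rangle$. Unconditionally, $E\Gamma=m(m-1)/n$.

*Part (i).* Here $\Gamma=o_P(\sqrt m)$, so $m'/m\to1$ in probability. Let $S_{m'}$, $\bar\psi$ and $b_i$ refer to the distinct observations, and put $\Delta=\bar\psi_w-\bar\psi$. Given the multiplicities,
$$E|\Delta|^2=\frac{m+\Gamma}{m^2}-\frac1{m'}\le\frac\Gamma{m^2},\qquad E|\psi_i-\bar\psi_w|^2\le4 .$$
We also have $\sum_i(w_i^2-1)\le3\Gamma/2$, and
$$\big||a_i|^2-|b_i|^2\big|\le(w_i^2-1)|\psi_i-\bar\psi_w|^2+|\Delta|(2|b_i|+|\Delta|).$$
Since $Eu=1$ and $\Gamma$ is an integer, the diagonal parts of $S^*$ and $S_{m'}$ differ by at most $C\Gamma$ in conditional $L^1$ norm.

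Next, $a_i-b_i=(w_i-1)(\psi_i-\bar\psi_w)-\Delta$, so $E\sum_i|a_i-b_i|^2\le C\Gamma$. The two Gram matrices therefore differ by $O_P(\sqrt{m\Gamma}+\Gamma)=o_P(m)$ in Frobenius norm. By (A.1), the off-diagonal parts differ by $o_P(\beta)$. Altogether,
$$S^*=S_{m'}+o_P(\sqrt m)+o_P(\beta),$$
uniformly in the predictor.

Apply (A.3) or (A.5) at sample size $m'\le m$. The first error is absorbed by $\eta_m$, and the second by an arbitrarily small decrease in $z$. Lemma 1 gives the claim.

*Part (ii).* Take $k\ge\sqrt{mn}$, so that $u\equiv1$ and $\beta=o(\sqrt m)$. Since $\sum_i|a_i|^2=O_P(m)$, the off-diagonal part of $S^*$ is $o_P(\sqrt m)$ by (A.1). The diagonal part satisfies
$$\sum_i|a_i|^2\ge\sum_iw_iv_i-2m|\bar\psi_w|^2+\frac12\sum_{i:w_i\ge2}v_i .$$
The first two terms together equal $m+O_P(\sqrt m)$.

The number of indices with $w_i\ge2$ has mean asymptotic to $m^2/(2n)$. Its variance is at most its mean, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Since $m^2/n\gg\sqrt m$, it follows that $(S^*-m)/\sqrt m\to\infty$ in probability. The threshold is at most $m+o(\sqrt m)$, so $EV_k\to1$ uniformly over these $k$. Lemma 1 completes the proof. □

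### Proof of Remark 2

Let $\hat\tau$ be the scaled upper $\alpha$-quantile of the whole-sample permutation distribution. Under independence, a randomly permuted sample has the same law as the original sample. Markov's inequality gives
$$P(\hat\tau>x)\le P(S_n/n>x)/\alpha.$$

For the spherical predictors with $k\ge\sqrt{mn}$, we have $S_n/n=1+O_P(n^{-1/2}+k^{-1/2})$. Hence $m\hat\tau\le m+o_P(\sqrt m)$, which is all that the proofs of Theorems 1(ii) and 3(ii) require.

For the predictors of Theorem 2(ii) with $k\asymp m$, we have $Eu^2=O(m)=o(n)$. The diagonal part of $S_n/n$ therefore tends to one in probability. By (A.2),
$$P(\hat\tau>1+\epsilon)\le4\sigma^2/(\alpha\epsilon^2)+o(1).$$
Choose $\sigma$ small enough that the first term is below $0.005$. On $\{\hat\tau\le1+\epsilon\}$, the score is at least the score computed with the fixed critical value $1+\epsilon$. That score exceeds $\theta$ with probability tending to one. □
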